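# Adaptive Experimentation in Few Epochs: Matching the Sequential Bayes Optimum Takes 2 log\* K Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical experiments allow only a few changes of allocation. We determine how many are needed to compete with the Bayes-optimal fully sequential policy in the Gaussian sequential experiment of Che and Namkoong. Consider any independent Gaussian prior on $K$ arms, any measurement variances and any budget. With $2\log^*K+3$ batches of prespecified sizes, and a budget larger by a factor depending only on $\varepsilon$, one can attain $1+\varepsilon$ times the optimal sequential Bayes simple regret. The number of batches is sharp up to an additive constant: with $2\log^*K-O(1)$ batches, any fixed factors in budget and regret are insufficient. Seven batches suffice with a budget factor $O(\log K)$, and nine with $O(\log\log K)$. In contrast, Residual Horizon Optimization with $T$ batches can need a budget factor of order $K/T$.

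## 1 Introduction

Experiments in medicine, public policy and online platforms are seldom adjusted more than a few times. Outcomes arrive late, and every change of allocation must be engineered and approved. Che and Namkoong [1] build a framework around this constraint. They approximate batch averages by Gaussians, place a Gaussian prior on the average rewards, and obtain a dynamic program over a small number of reallocation epochs. Their recommended policy, Residual Horizon Optimization (RHO), repeatedly solves for the best static allocation. They prove that it is never worse than a static design.

This leaves open how much is lost by having so few epochs. The natural benchmark is the Bayes-optimal policy that may reallocate as often as it likes. It is tailored to the prior and the noise levels, its regret has no known formula, and that regret may come mostly from rare events. Without a prior, matching sequential algorithms on every instance takes $\Omega(\log K/\log\log K)$ batches [3].

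We show that independent Gaussian priors change the answer to
$$2\log^*K+O(1),$$
where $\log^*K$ counts the logarithms needed to bring $K$ down to at most one. The upper bound is nonasymptotic and uniform over priors, variances and budgets. It loses a factor $1+\varepsilon$ in regret and a constant factor in samples.

The factor two reflects two searches that cannot overlap. Finding an exceptional arm among many takes about $\log^*K$ batches. One search establishes the value that challengers must beat, and that value determines where a second search is worthwhile. The main content of the upper bound is that no prior forces a third search.

Both searches take many small measurements that are useful only because they can be followed up. A static plan does not make such measurements. As a result, RHO with boundedly many epochs has the same worst-case budget overhead, of order $K$, as a design that never adapts.

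**Paper outline.** Section 2 gives the model and the two main theorems. Section 3 introduces a reduced experiment and extracts simple screening designs from an arbitrary sequential policy. Section 4 builds the batched policy, and Section 5 compares it with RHO. Limitations and earlier work are discussed in Section 6. The remaining proofs are in the appendices.

## 2 Batch Complexity of the Gaussian Sequential Experiment

### 2.1 Model and benchmark

An *instance* has $K\ge3$ arms with independent average rewards $h_a\sim N(\mu_{0,a},\sigma_{0,a}^2)$, where $\sigma_{0,a}\ge0$, and measurement variances $s_a^2>0$. Arm $a$ has a clock, initially zero, and an observation process
$$X_a(t)=h_at+s_aW_a(t),$$
where the $W_a$ are independent standard Brownian motions.

In each epoch, a policy advances the clocks by amounts chosen from past data and independent randomness. It then observes the increments. The total advance is the *batch size*. With batch size $b_t$ and allocation $\pi_t\in\Delta_K$, the increments divided by $b_t$ are exactly the observations of [1]. Part of a batch may be left unused, since a longer increment can be degraded to a shorter one with independent noise.

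After boundedly many epochs the policy selects an arm $\hat a$. Its Bayes simple regret is
$$\mathrm{BSR}=\mathbb E[\max_ah_a-h_{\hat a}].$$
A policy has *budget* $B$ if its batch sizes always sum to at most $B$. Let $\mathrm{OPT}(B)$ be the infimum of $\mathrm{BSR}$ over all such policies, with any number of epochs and adaptively chosen batch sizes.

### 2.2 Main results

Write $\log^{(r)}$ for the $r$-fold natural logarithm, and $\log^*K=\min\{r:\log^{(r)}K\le1\}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ with the following property. Let $1\le r<\log^*K$ and $B>0$. There are $2r+5$ batch sizes, depending only on $(\varepsilon,K,r,B)$ and summing to at most $C_\varepsilon B\log^{(r)}K$, such that on every $K$-armed instance some policy with these batch sizes has*
$$\mathrm{BSR}\le(1+\varepsilon)\,\mathrm{OPT}(B).$$
*In particular, $2\log^*K+3$ epochs suffice with budget $eC_\varepsilon B$.*

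The bound therefore holds for the value of the dynamic program of [1] with these batch sizes. Section 4 gives the proof.

**Theorem 2.** *For every $\lambda\ge1$ there is $c_\lambda<\infty$ with the following property. For all large $K$, there are a $K$-armed instance and a budget $B$ such that every policy with budget $\lambda B$ and at most $2\log^*K-c_\lambda$ epochs has $\mathrm{BSR}>\lambda\,\mathrm{OPT}(B)$. This holds even if batch sizes are chosen adaptively.*

The proof is in Appendix C.1. Together, the theorems determine the required number of epochs up to an additive constant, for each $\varepsilon$ and each sufficiently large constant budget factor.

## 3 A Reduced Experiment

### 3.1 Values that can be learned exactly

Rescale time so that $B=1$, and exclude the trivial case in which every $\sigma_{0,a}$ is zero. A policy with budget one can learn about $h_a$ only through
$$m_a=\mathbb E[h_a\mid X_a(t),\ t\le1].$$
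The remainder $\zeta_a=h_a-m_a$ is a centered Gaussian independent of these paths.

**Lemma 1.** *If $\sigma_{0,a}>0$, there is $\eta_a>0$ with $\eta_a^2\le\min\{\operatorname{Var}m_a,\operatorname{Var}\zeta_a\}$ such that observing $X_a(t)$ for $t<1$ is equivalent to observing*
$$Z_a(u)=m_au+\eta_a\widetilde W_a(u),\qquad u=\frac t{1-t}.$$
*Here $\widetilde W_a$ is a standard Brownian motion independent of $m_a$. Observing $X_a(1)$ reveals $m_a$.*

Call $u$ the *exposure*, with $u=\infty$ meaning that the arm is revealed. Raising an exposure by $n$ uses at most $\min\{n,1\}$ of a batch. Conversely, a policy with budget one has final exposures satisfying $\sum_a\min\{u_a,1\}\le2$. We call any policy satisfying this last inequality a *competitor*.

Put $M=\max_am_a$ and $M_{-a}=\max_{b\ne a}m_b$. Every policy in the reduced experiment satisfies
$$\mathrm{BSR}=\Gamma+\mathcal R,\qquad \Gamma=\mathbb E[\max_a(m_a+\zeta_a)-M]>0,\qquad \mathcal R=\mathbb E[M-m_{\hat a}].\tag{1}$$

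A *state* is a posterior under which the $m_a\sim N(\mu_a,v_a^2)$ are independent. An arm is *known* if $v_a=0$. Probabilities, and the quantities $\Gamma$ and $\mathcal R$, refer to the state under discussion. Exposures are counted from that state.

Let $F_a$ be the distribution function of $m_a$, and put $p_a=1-F_a$, $F=\prod_aF_a$ and $F_{-a}=\prod_{b\ne a}F_b$. For an unknown arm, let $f_a$ be its density and set
$$d_a(x)=\mathbb E[x-m_a\mid m_a\le x],\qquad k_a(x)=\min\Big\{1,\frac{\eta_a^2}{d_a(x)^2}\Big\},\qquad \rho_a=\min\{v_a,\eta_a\}.$$
For a known arm put $d_a(x)=(x-m_a)^+$. Thus $k_a(x)$ is the cost of a rough test of whether arm $a$ exceeds $x$. Finally, let $\Omega(x)=\mathbb E(x-M)^+$. The letters $C,c$ denote positive constants that may change from line to line and depend only on their subscripts.

### 3.2 What a sequential policy must pay

Define the *tie density* $w_a(x)=\mathbb Ef_a(\max\{x,M_{-a}\})$. At $x=-\infty$, this is the quantity behind Density Thompson Sampling in [1]. The next lemma charges ties to $\Gamma$, which every competitor pays.

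**Lemma 2.** *For every $x$ and every set $A$ of unknown arms,*
$$\sum_{a\in A}\rho_a^2w_a(x)\le C\,\Gamma+4\,\Omega(x)\sum_{a\in A}\frac{\eta_a^2}{d_a(x)^2}.$$

A *design* assigns a confidence level $\ell_a\in\{0\}\cup[1,\infty]$ to each unknown arm. The arm is to be overlooked with probability at most $e^{-\ell_a}$ when it exceeds a *floor* $x$. Put $\kappa_a=\min\{1,\ell_ak_a(x)\}$. The *cost* and *load* of the design at $x$ are, respectively,
$$\sum_a\kappa_a\qquad\text{and}\qquad\sum_a\big(\kappa_a+p_a(x)\kappa_a^{1/15}\big).$$

**Lemma 3.** *Fix a competitor, weights $\theta_a\ge0$, $Q\ge1$ and $\varepsilon\in(0,1]$. Suppose $F(x_0)>0$ and $0\le x-x_0\le d_a(x)$ for all unknown arms. For these arms define*
$$e_a=\inf_{x\le t\le x+Qd_a(x)}\mathbb P(\hat a\ne a\mid m_a=t,\ M_{-a}\le x_0).$$
*Some design of cost at most $C_{Q,\varepsilon}$ at $x$ satisfies $\sum_a\theta_ae^{-\ell_a}\le(1+\varepsilon)\sum_a\theta_ae_a$.*

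**Lemma 4.** *Let $I\ge1$. Suppose $F(y)>0$ and $y\ge\mu_a-Iv_a$ for all unknown arms. There is a set $A$ of unknown arms with $\sum_{a\in A}k_a(y)\le C_I$ such that every competitor satisfies*
$$\prod_{a\in A}F_a(y)\le\mathbb P(m_{\hat a}\le y)+1/I.$$

Appendix A proves Lemmas 1–4.

## 4 Algorithm Design through Screening

### 4.1 Executing a design in few epochs

Let $L_i=\log^{(r+1-i)}K$ for $1\le i\le r$. Then $L_1>1$, $L_{i+1}=e^{L_i}\ge2L_i$, and $L_r=\log K$. Algorithm 1 increases exposures along this tower, following the idea of Agarwal et al. [2]. Here the exposures and tests differ across arms, and separate allowances enforce the budget on every sample path. The constants $C_1$, $\kappa_0\le1$ and $J_0$ are fixed in Appendix B.1.

> **Algorithm 1: Screening at floor $x$ with design $\ell$**
>
> 1. Drop every unknown arm with $\ell_a=0$. For the other unknown arms put $\bar\kappa_a=\max\{\kappa_a,K^{-15}\}$. In epoch 1, reveal those with $\bar\kappa_a\ge\kappa_0$. Call the rest *light*, and declare them active.
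> 2. In epoch $i=1,\dots,r+1$, bring each active arm to exposure $\tau_{a,i}$, where
> $$\tau_{a,i}=\min\{10^6L_i\bar\kappa_a,\ \bar\kappa_a^{1/2}\}\quad(i\le r),\qquad \tau_{a,r+1}=\bar\kappa_a^{1/2}.$$
> An arm that reaches $\bar\kappa_a^{1/2}$ becomes a *finalist* and is no longer active. Any other active arm is dropped if its posterior probability of exceeding $x$ is at most $\alpha_a:=p_a(x)e^{-\ell_a}$.
> 3. Class $j$ consists of the light arms with $2^{-j-1}<\bar\kappa_a\le2^{-j}$. In epoch $i+1$ of step 2, for $1\le i\le r$, its allowance is
> $$L_i^{-1/2}\Big(2C_1\sum_{a\in\text{class }j}\omega_a+2^{-j/8}\Big),\qquad \omega_a=\bar\kappa_a+p_a(x)^{15/16}\bar\kappa_a^{1/8}.$$
> If the class requests more, its active arms are *frozen*: they are kept but never sampled again.
> 4. In epoch $r+2$, rank the finalists by decreasing
> $$U_a=Z_a(\bar\kappa_a^{1/2})/\bar\kappa_a^{1/2}+\bar\kappa_a^{1/8}d_a(x).$$
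> Reveal the first $J_0$. Give additional exposure $n^{-2}$ to the finalist of rank $n>J_0$.
> 5. Return the set $S$ of all arms not dropped.

Let $\mu'_a$ be the final posterior means. Let $a_S$ attain $M_S=\max_{a\in S}m_a$, with $M_\emptyset=-\infty$. The loss from unresolved comparisons within $S$ will be controlled by
$$\Theta=\mathbb E\big[(m_{a_S}-\mu'_{a_S})\mathbf 1\{M_S>x\}\big].$$
Write $A=\{a:\ell_a>0\}$ and $A^\circ=\{a\in A:\kappa_a<1\}$.

**Proposition 1.** *Suppose $F(x)>0$ and the load is at most $\Lambda$. For every $\beta>0$, the constants can be chosen so that Algorithm 1 has the following properties.*

*(i) It fits into $r+2$ batches whose sizes depend only on $(\Lambda,\beta,K,r)$ and sum to at most $C_{\Lambda,\beta}L_1$.*

*(ii) There are events $\mathrm{Rej}_a\supseteq\{a\notin S\}$, each determined by $(m_a,Z_a)$, and empty if $a$ is known or $\kappa_a=1$. Define $\widetilde F_a(y)=\mathbb P(\{m_a\le y\}\cup\mathrm{Rej}_a)$. For unknown arms and $y\ge x$,*
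$$\widetilde F_a(y)\le\min\Big\{\frac{F_a(y)}{1-\alpha_a},\ F_a(y)+e^{-\ell_a}p_a(y)\Big\}.\tag{2}$$

*(iii) We have $\Theta\le\beta\sum_{a\in A^\circ}\rho_a^2\widetilde w_a$, where*
$$\widetilde w_a=f_a(x)\prod_{a'\ne a}\widetilde F_{a'}(x)+\sum_{b\in A\setminus\{a\}}\int_x^\infty f_a(y)f_b(y)\prod_{a'\ne a,b}\widetilde F_{a'}(y)\,dy.$$

The proof is in Appendix B.1. It writes $\Theta$ as a sum of tie densities, each multiplied by a final posterior variance averaged *conditionally on that tie*. This keeps the error proportional to the tie densities, however rare ties are.

### 4.2 Two passes suffice

In the next two propositions, $0<\varepsilon\le1/10$. The batch sizes depend only on $K$, $r$ and the accuracy parameters.

The first pass locates the best value without necessarily finding the best arm.

**Proposition 2.** *Fix a competitor in the initial state, and let $R=\Gamma+\mathcal R$. There is a procedure with $r+3$ batches, of total size at most $C_\varepsilon L_1$, that outputs a number $\bar x$ such that*
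$$\mathbb P(M>\bar x\mid\text{data})\le\varepsilon\quad\text{almost surely},\qquad \mathbb E(\bar x-M)^+\le C_\varepsilon R.$$

Once $\bar x$ is available, one design handles all remaining possibilities. Above $\bar x$, challengers are rare and their contributions nearly add. Below $\bar x$, an additive error is affordable.

**Proposition 3.** *Let $0<\delta\le1/2$. Fix any state, a number $\bar x$ with $F(\bar x)\ge1-\varepsilon$, and a competitor with regret $\mathcal R$. Put $D=\Gamma+\mathcal R+\Omega(\bar x)$. There is a policy with $r+2$ batches, of total size at most $C_{\varepsilon,\delta}L_1$, whose regret in the reduced experiment is at most*
$$(1+4\varepsilon)\mathcal R+13\delta D.$$

Appendices B.2 and B.3 prove these propositions.

*Proof of Theorem 1.* Since $\mathrm{OPT}(1)\ge\Gamma>0$, some policy $\pi$ with budget one has $R=\mathrm{BSR}(\pi)\le(1+\varepsilon)\mathrm{OPT}(1)$. Run Proposition 2, and then Proposition 3 in the resulting state. In the second pass, take as competitor $\pi$ run on fresh copies of the processes $Z_a$, with the same $m$. All choices in the proofs are measurable functions of the state.

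The posterior versions of $\Gamma$ and $\mathcal R$ average to their initial values, so $\mathbb ED\le(1+C_\varepsilon)R$. By (1), the combined policy has
$$\mathrm{BSR}\le(1+4\varepsilon)R+13\delta(1+C_\varepsilon)R.$$
Choose $\delta$ so that the last term is at most $\varepsilon R$, and rescale $\varepsilon$. The policy uses $2r+5$ epochs. For the final claim, take $r=\log^*K-1$, so that $L_1\le e$. ∎

## 5 Comparison with Residual Horizon Optimization

At each epoch, RHO finds a static allocation of the entire remaining budget that maximizes the expected largest posterior mean. It uses those proportions for the current batch [1]. We consider the algorithm as defined, with an exact maximizer.

Take a control arm with known value zero and $K-1$ challengers with prior $N(-z,1)$. All measurement variances equal one.

**Theorem 3.** *For every $\lambda\ge1$ there is $c_\lambda>0$ such that, for all large $K$ and all $z\ge\sqrt{2\log K}$, some budget $B$ has the following property. If $\Pi\ge1$ and $\Pi T\le c_\lambda\min\{K,z^4\}$, then RHO with any $T$ batch sizes of total at most $\Pi B$ has $\mathrm{BSR}>\lambda\,\mathrm{OPT}(B)$.*

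The proof is in Appendix C.2. At $z=K^{1/4}$, RHO needs a budget factor $\Omega(K/T)$. A factor $K$ always suffices for a static design, which can give every arm $B$ samples.

That instance has extremely rare successes. At $z=\sqrt{2\log K}$, the control is close to the typical best challenger, and RHO still needs a factor $\Omega((\log K)^2/T)$. With nine epochs, Theorem 1 needs only $O(\log\log K)$ on both instances.

## 6 Discussion

Theorems 1 and 2 show that the number of epochs needed for near-Bayes-optimal regret grows extremely slowly with the number of arms. Theorem 3 shows that the planner must anticipate later reallocations to obtain this benefit.

The results have three limitations. The constant $C_\varepsilon$ in the proof is very large, and we do not determine how many epochs are needed when the budget factor is also $1+\varepsilon$. The policy uses quantities derived from a near-optimal competitor, so we make no claim about computation. Finally, the results concern the Gaussian experiment with independent priors.

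### 6.1 Related work

Three features locate the results in the literature.

1. The benchmark is the Bayes-optimal policy for the given prior.
2. The guarantee is multiplicative in regret, for every budget and number of arms.
3. The number of epochs is determined up to an additive constant.

**Batched pure exploration.** The closest precedent for the rate is Agarwal, Agarwal, Assadi and Khanna [2]. They show that $\Theta(\log^*K)$ rounds are necessary and sufficient for the optimal worst-case sample complexity under a known gap. Our tower of exposures and the round-by-round form of our lower bound follow their ideas. Tao, Zhang and Zhou [3] prove the much larger lower bound for matching sequential algorithms on every instance. Jin et al. [4] and Tuynman and Degenne [5] study batch complexity under fixed confidence. These works do not compare with the Bayes optimum.

**Bayes simple regret.** Komiyama, Ariu, Kato and Qin [6] identify tie densities as the source of the leading term in Bayes simple regret for Bernoulli arms. Their two-stage algorithm is optimal up to a constant as the budget grows with the prior and $K$ fixed. Theorem 2 shows that, in the Gaussian model, no bounded number of stages gives such a guarantee uniformly.

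**Budgeted learning.** Guha and Munagala [7], and more recently Guha [8], give efficient sequential policies that approximate the optimal expected *reward*. Such guarantees do not control regret multiplicatively. We borrow the idea of projecting a joint policy onto individual arms, and combine it with the standard change of measure for bandits [9].

**Value of information.** Frazier and Powell [10] study the nonconcavity of the value of Gaussian measurements. Theorem 3 turns that phenomenon into a lower bound for RHO. The Gaussian derivative identity behind Lemma 2 appears in [10] and [1].

## Appendix A. Derivations for the Reduced Experiment

Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail.

### A.1 Proof of Lemma 1

Drop the arm index, and put $\chi=\sigma_0^2/(\sigma_0^2+s^2)$ and $\eta=\chi s$. Then $m=\chi X(1)+(1-\chi)\mu_0$, $\operatorname{Var}m=\chi\sigma_0^2$ and $\operatorname{Var}\zeta=\chi s^2$. Both variances are at least $\eta^2$.

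Write $X(t)=tX(1)+sW^\circ(t)$, with $W^\circ$ a Brownian bridge independent of $X(1)$. At $t=u/(1+u)$,
$$(1+u)\big[\chi X(t)+(1-\chi)\mu_0t\big]=mu+\eta(1+u)W^\circ\!\Big(\frac u{1+u}\Big).$$
The process multiplying $\eta$ is a standard Brownian motion. ∎

### A.2 Gaussian estimates

**Lemma 5.** *For an unknown arm, omit the index and the argument $x$.*

*(a) We have $F(x-t)\ge(1-t/d)F(x)$ for $t\ge0$, and $fd\le F$. The function $d$ is nondecreasing and 1-Lipschitz, and tends to zero at $-\infty$. If $x\le\mu$, then $d\le v$.*

*(b) For $0<\gamma\le1/100$, $\mathbb P(m>x-\gamma d\mid m\le x)\le C\gamma p^{15/16}$. Hence $fd\le Cp^{15/16}$.*

*(c) We have $f(y)\ge cf(x)$ for $y\in[x-d,x]$, and $-f'(x)\le C/d^2$.*

*(d) Both $fd$ and $\mathbb P(x<m\le x+d)$ are at least $cpF$.*

*(e) If $x\ge\mu-Iv$, then*
$$\mathbb E[m-x\mid m>x]\le C_Id,\qquad \mathbb E[(m-x)^2\mid m>x]\le C_Id\,\mathbb E[m-x\mid m>x].$$

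*The first inequality in (a) also holds for the distribution function of $M$, with $d$ replaced by $\bar d=\mathbb E[x-M\mid M\le x]$, provided $\Omega(x)>0$. Moreover, $\bar d\le\min_ad_a(x)$.*

*Proof.* By log-concavity, $q(t)=F(x-t)/F(x)$ satisfies $q(jt)\le q(t)^j$ for integers $j\ge0$. Thus $d=\int_0^\infty q\le t/(1-q(t))$. Letting $t\to0$ gives $fd\le F$, so $d'=1-fd/F\in[0,1]$. The function $q$ for $M$ is the product of those of the arms, which proves the last two claims.

Now standardize to $\mu=0$ and $v=1$, so that $d=x+\phi(x)/\Phi(x)$.

For $x\le0$, we have $p\ge1/2$ and $d\le\min\{0.8,1/|x|\}$, completing (a). The probability in (b) is at most $\gamma fd/F\le\gamma$. Also $f(x-d)/f(x)\ge e^{-3/2}$ and $f'(x)\ge0$, which gives (c). The function $fd/F$ is positive and continuous, and tends to one at $-\infty$. The density is at least $cf(x)$ on $[x,x+d]$. These two facts give (d).

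For $x\ge0$, we have $F\ge1/2$ and $0.79\le d\le x+0.8$. The probability in (b) is at most $2\gamma(x+1)\phi((0.99x-0.01)^+)$, and $0.99^2>15/16$. Part (c) follows from $x-d\ge-0.8$ and the boundedness of $x(x+1)^2\phi(x)$. Part (d) holds because the hazard rate is at least $0.79$ on $[0,\infty)$.

Finally, the overshoot has density proportional to $e^{-xt-t^2/2}$ on $t>0$. This law and its size-biased version decrease stochastically in $x$, while $d$ increases. Comparison with $x=-I$ gives (e). ∎

### A.3 Proof of Lemma 2

Write $m_a=\mu_a+v_a\xi_a$ with independent standard normals $\xi_a$. Then $m+\zeta$ has the law of $(\mu_a+\hat v_a\xi_a)_a$, where $\hat v_a^2\ge v_a^2+\eta_a^2$ for unknown arms. Evaluate this vector at the maximizer of $m$. Since $\mathbb E[\xi\mathbf 1\{\xi>z\}]=\phi(z)$,
$$\Gamma\ge\sum_{a\text{ unknown}}(\hat v_a-v_a)v_aw_a(-\infty)\ge\frac13\sum_{a\text{ unknown}}\rho_a^2w_a(-\infty).$$

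By Lemma 5(c), the event $M_{-a}>x-d_a/2$ contributes at most $Cw_a(-\infty)$ to $w_a(x)$. By Lemma 5(a) and Markov's inequality, its complement contributes
$$f_a(x)F_{-a}(x-d_a/2)\le\frac{2F(x-d_a/2)}{d_a}\le\frac{4\Omega(x)}{d_a^2}.$$
Multiply by $\rho_a^2\le\eta_a^2$ and sum. ∎

### A.4 Proofs of Lemmas 3 and 4

Fix a competitor, an unknown arm $a$, and a law for the other values. Define
$$n_a(t)=\mathbb E\big[\min\{u_a,1\}+\mathbf 1\{\hat a=a\}\ \big|\ m_a=t\big].$$

**Lemma 6.** *For any $x,t,t'$, put*
$$\Xi=\frac{8n_a(t)}{k_a(x)}\Big(1+\frac{(t-t')^2}{d_a(x)^2}\Big).$$
*If $n_a(t)\le1/2$, then $\mathbb P(\hat a\ne a\mid m_a=t')\ge e^{-\Xi}$. In all cases, $\mathbb P(\hat a=a\mid m_a=t')\le\Xi$.*

*Proof.* Stop the competitor just before an epoch that would bring $u_a$ to at least one. Let $q$ and $q'$ be the probabilities, under $t$ and $t'$, that it is stopped or selects $a$. By the chain rule and data processing, the binary relative entropy $\mathrm{kl}=\mathrm{kl}(q,q')$ is at most $n_a(t)(t-t')^2/(2\eta_a^2)$. Also $q\le n_a(t)$. Hence $8(\mathrm{kl}+q)\le\Xi$.

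Suppose $q\le1/2$. The variational formula for relative entropy gives
$$\mathrm{kl}+q\ge-\log\big(1-(1-e^{-1})q'\big)\ge q'/2.$$
If $\mathrm{kl}+q\le1/4$, this yields $-\log(1-q')\le4(\mathrm{kl}+q)$. Otherwise, use $\mathrm{kl}\ge-\frac12\log(1-q')-\log2$ to obtain $-\log(1-q')\le8(\mathrm{kl}+q)$. This proves the first claim. The second follows from the first when $n_a(t)\le1/2$, and from $\Xi\ge1$ otherwise. ∎

**Proof of Lemma 3.** Condition on $M\le x_0$, which preserves independence. Let $\bar n_a=\mathbb En_a(m_a)$ under this law, so that $\sum_a\bar n_a\le3$. The mean of $x-m_a$ is at most $2d_a(x)$. By Markov's inequality, some $t\in[x-4d_a(x),x]$ has $n_a(t)\le2\bar n_a$.

Put $\nu_a=16(1+(4+Q)^2)\bar n_a$ and $k_a=k_a(x)$. Lemma 6 gives $e_a\ge e^{-\nu_a/k_a}$ whenever $\nu_a<1$. Set $\ell_a=\infty$ if $\nu_a\ge1$, and $\ell_a=\nu_a/k_a$ if $k_a\le\nu_a<1$. For these arms, $e^{-\ell_a}\le e_a$ and $\kappa_a\le\nu_a$.

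The remaining arms have $\nu_a<k_a$, so $e_a\ge\max\{e^{-1},1-\nu_a/k_a\}$. From here on, sums range over these arms. Order them by decreasing $\theta_a/k_a$, and let $A'$ be the shortest initial segment with $\sum_{A'}k_a\ge\sum\nu_a$. Optimality of the greedy rule for fractional knapsack gives $\sum_{A'}\theta_a\ge\sum\theta_a\nu_a/k_a$.

Set $\ell_a=1+\log(1/\varepsilon)$ on $A'$ and zero on the rest. Then
$$\sum\theta_ae^{-\ell_a}\le\sum\theta_a\Big(1-\frac{\nu_a}{k_a}\Big)+\frac\varepsilon e\sum_{A'}\theta_a\le(1+\varepsilon)\sum\theta_ae_a.$$
The cost is bounded because $\sum_{A'}k_a\le1+\sum\nu_a$. ∎

**Proof of Lemma 4.** Now take $\bar n_a=\mathbb En_a(m_a)$ without conditioning. The interval $[y-2d_a(y),y]$ has probability at least $\Phi(-I)/2$, so it contains a point $t$ with $n_a(t)\le C_I\bar n_a$. Lemmas 6 and 5(e) give
$$\mathbb P(\hat a=a,\ m_a>y)\le C_I\bar n_a\,p_a(y)/k_a(y).$$

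Order the unknown arms by decreasing $p_a(y)/k_a(y)$. Let $A$ be the shortest initial segment with $\sum_Ak_a(y)\ge N$, for a constant $N$ chosen below. If there is none, take all unknown arms; their product is $F(y)\le\mathbb P(m_{\hat a}\le y)$.

Otherwise put $q=\sum_Ap_a(y)$. Arms outside $A$ have $p_a/k_a\le q/N$, and known arms do not exceed $y$. Therefore
$$\mathbb P(m_{\hat a}>y)\le1-\prod_AF_a(y)+3C_Iq/N.$$
Also $\prod_AF_a(y)\le e^{-q}$. Choose $N$ so that $\min\{3C_Iq/N,e^{-q}\}\le1/I$ for every $q\ge0$. ∎

## Appendix B. Proofs of the Upper Bound

### B.1 Proof of Proposition 1

Write $p_a=p_a(x)$ and $d_a=d_a(x)$. Every light arm belongs to $A^\circ$ and satisfies $\ell_a\eta_a^2/d_a^2\le\bar\kappa_a$.

**Batch sizes.** Replacing $\kappa_a$ by $\bar\kappa_a$ adds at most two to the load. Since
$$p_a^{15/16}\bar\kappa_a^{1/8}=(p_a\bar\kappa_a^{1/15})^{15/16}\bar\kappa_a^{1/16}\le p_a\bar\kappa_a^{1/15}+\bar\kappa_a,$$
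we have $\sum_a\omega_a\le2(\Lambda+2)$. Epoch 1 uses at most $(\Lambda+2)(\kappa_0^{-1}+10^6L_1)$. Epoch $i+1$ uses at most $C_\Lambda L_i^{-1/2}$, and these amounts are summable because $L_i\ge2^{i-1}$. The last epoch uses at most $J_0+1$. This proves (i).

**Rejection events.** For a light arm, let $\mathrm{Rej}_a$ be the event that its path would cause it to be dropped if there were no freezing. Let $\mathrm{Rej}_a$ be certain when $\ell_a=0$, and empty for all other arms.

At the first rejecting test, the posterior probability of $m_a>x$ is at most $\alpha_a$. Thus
$$\mathbb P(\mathrm{Rej}_a,\ m_a>x)\le\alpha_a\mathbb P(\mathrm{Rej}_a).$$
Rearranging bounds the left side by $\alpha_aF_a(x)/(1-\alpha_a)$, which gives the first bound in (2).

The display also gives $\mathbb P(\mathrm{Rej}_a\mid m_a>x)\le e^{-\ell_a}$. Each test rejects for small $Z_a$, so $\mathbb P(\mathrm{Rej}_a\mid m_a=t)$ is nonincreasing in $t$. Hence $\mathbb P(\mathrm{Rej}_a\mid m_a>y)\le e^{-\ell_a}$ for $y\ge x$. This proves (ii).

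Below, write $E_a(y)=\{m_a\le y\}\cup\mathrm{Rej}_a$.

**Requests.** Fix a light arm and an index $i$ with $\tau_{a,i}<\bar\kappa_a^{1/2}$. Let $\hat m=Z_a(\tau_{a,i})/\tau_{a,i}$. Each one-sided deviation of $\hat m-m_a$ by $d_a/200$ has probability at most $e^{-12L_i\ell_a}$.

Passing test $i$ means $\mathbb P(m_a>x\mid\hat m)>\alpha_a$. Markov's inequality and Lemma 5(b) give
$$\mathbb P(\text{pass})\le\mathbb P\Big(\hat m>x-\frac{d_a}{200}\Big)+\frac1{\alpha_a}\mathbb P\Big(m_a>x,\ \hat m\le x-\frac{d_a}{200}\Big)\le C\big(p_a^{15/16}+e^{-10L_i}\big).$$
After enlarging $C$, the same bound holds conditionally on $E_a(y)$, for any $y\ge x$. Indeed, this event has probability at least $1/2$ if $p_a\le1/2$, and the bound is trivial otherwise.

The arm's request in epoch $i+1$ is at most $D_{a,i}=\tau_{a,i+1}\mathbf 1\{\text{pass}\}$. Set $D_{a,i}=0$ for the other indices $i$. Our choice of $i$ implies $L_i<\bar\kappa_a^{-1/2}$, so
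$$\tau_{a,i+1}\le\bar\kappa_a^{1/2}\le\bar\kappa_a^{1/4}L_i^{-1/2}.$$
Also $\tau_{a,i+1}\le10^6e^{8L_i}\bar\kappa_a$; for $i=r$ this uses $\bar\kappa_a\ge K^{-15}$. Therefore, for an absolute constant $C_1$,
$$D_{a,i}\le\bar\kappa_a^{1/4}L_i^{-1/2},\qquad \mathbb E[D_{a,i}\mid E_a(y)]\le C_1\omega_aL_i^{-1/2}.\tag{3}$$

**Reduction to ties.** Let $v_a'^2$ and $f'_a$ be the final posterior variance and density. Known and revealed arms contribute nothing to $\Theta$. Gaussian integration by parts under the posterior gives
$$\Theta=\sum_{a\text{ light}}\mathbb E\big[\mathbf 1\{a\in S\}\,v_a'^2\,f'_a(\max\{x,M_{S\setminus\{a\}}\})\big],$$
where the integrand is zero if $a$ is revealed.

The argument $y$ of $f'_a$ is either $x$, or $m_b>x$ for some $b\in A\setminus\{a\}$. In both cases $E_{a'}(y)$ holds for every remaining arm $a'$. Condition on the values and paths of all arms except $a$. By Bayes' formula, weighting the observations by $f'_a(y)$ is the same as multiplying by $f_a(y)$ and conditioning on $m_a=y$.

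It therefore suffices for (iii) to prove
$$\mathbb E^*[\mathbf 1\{a\in S\}v_a'^2]\le\beta\rho_a^2.\tag{4}$$
Here $\mathbb P^*$ conditions on $m_a=y$, possibly on $m_b=y$ for one other arm $b$, and on $E_{a'}(y)$ for all remaining arms, where $y\ge x$. The arms are independent under $\mathbb P^*$.

**Freezing is unlikely.** Let $a$ lie in class $j$. A sum of independent variables in $[0,q]$ with mean at most $\bar q$ exceeds $2\bar q+t$ with probability at most $e^{-t/q}$. Apply this to (3), with $q=2^{-j/4}L_i^{-1/2}$, allowing an additional $2q$ for arms $a$ and $b$. The class exceeds its allowance in a given epoch with probability at most $\exp(2-2^{j/8})$.

The class makes a request in epoch $i+1$ only if $L_i<2^{(j+1)/2}$, which holds for at most $j+2$ indices. Hence
$$\mathbb P^*(a\text{ is frozen})\le(j+2)\exp(2-2^{j/8}).\tag{5}$$

**A tied finalist ranks highly.** The estimate in $U_a$ has standard deviation at most $\bar\kappa_a^{1/4}d_a$. Thus
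$$\mathbb P^*(U_a<y)\le\exp(-\bar\kappa_a^{-1/4}/2).\tag{6}$$
Choose $\kappa_0$ so small that (5) and (6) are each at most $\beta\bar\kappa_a/3$, and $2\kappa_0^{1/8}\le1/100$.

Let $N$ count the light arms $a'\ne a,b$ for which $\mathrm{Rej}_{a'}$ fails and $U_{a'}\ge y$. Under $\mathbb P^*$, such an arm has $m_{a'}\le y$. It is therefore counted with probability at most
$$\mathbb P\big(m_{a'}>y-2\bar\kappa_{a'}^{1/8}d_{a'}\ \big|\ m_{a'}\le y\big)+\exp(-\bar\kappa_{a'}^{-1/4}/2).$$
By log-concavity, the first term is largest at $y=x$. Lemma 5(b) then bounds the display by $C\omega_{a'}$. So $N$ is a sum of independent indicators with bounded mean, and $\mathbb E^*(N+2)^3\le C_\Lambda$. If $a$ is a finalist with $U_a\ge y$, its rank is at most $N+2$.

**Conclusion.** Exposure $u$ gives $v_a'^2\le\rho_a^2\max\{1,1/u\}$, and every light arm receives at least $\bar\kappa_a$. A light arm in $S$ is frozen or a finalist. Consequently,
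$$\mathbb E^*[\mathbf 1\{a\in S\}v_a'^2]\le\rho_a^2\Big(\frac{2\beta}3+\mathbb E^*\big[(N+2)^2\mathbf 1\{N+2>J_0\}\big]\Big).$$
The last expectation is at most $C_\Lambda/J_0$. Taking $J_0\ge3C_\Lambda/\beta$ proves (4). ∎

### B.2 Proof of Proposition 2

Choose $x$ with $\Omega:=\Omega(x)=C_2R/\varepsilon$, where $C_2\ge1$ is a large absolute constant. Omitted arguments are $x$, and sums range over unknown arms. In the initial state, $\rho_a=\eta_a$ by Lemma 1.

**A design with few misses.** Put $\bar d=\Omega/F(x)$ and $x_0=x-\bar d/2$. Lemma 5 gives $F(x_0)\ge F(x)/2$ and $\bar d\le d_a$. Define $e_a$ as in Lemma 3 with $Q=1$.

The events $\{x<m_a\le x+d_a,\ M_{-a}\le x_0,\ \hat a\ne a\}$ are disjoint, and each causes regret at least $\bar d/2$. By Lemma 5(d),
$$\mathcal R\ge c\,\bar d\sum_aF_{-a}(x_0)F_a(x)p_ae_a\ge c\,\Omega\sum_ap_ae_a.$$
Apply Lemma 3 with weights $p_a$ and accuracy parameter one. For $C_2$ large enough, it gives a design $\ell^0$ of cost at most $C$ with $\sum_ap_ae^{-\ell_a^0}\le\varepsilon/4$. Let $A^\circ$ refer to this design.

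**Controlling the load.** Define $y_a>x$ and $j_a\ge0$ by
$$p_a(y_a)=\frac{p_a(x)}2,\qquad j_a=\log\frac{F_{-a}(y_a)}{F_{-a}(x)}.$$
For every $j\ge0$,
$$\sum_{a:\,j_a\le j}p_a\le2j+1.\tag{7}$$
To see this, let $a$ have the largest $y_a$ in the sum. Every other arm $b$ in the sum contributes at least $\log F_b(y_b)-\log F_b(x)\ge p_b/2$ to $j_a$.

The Gaussian hazard rate is increasing, so $f_a\ge f_a(x)/2$ on $[x,y_a]$. Using Lemma 5(d) and $\Omega\le F(x)d_a$, we obtain
$$w_a(x)\ge\tfrac12f_a(x)F_{-a}(x)e^{j_a}\ge c\,p_ae^{j_a}\,\Omega/d_a^2.$$
Since $\Gamma\le\Omega$ and the cost is bounded, Lemma 2 gives $\sum_{A^\circ}\eta_a^2w_a(x)\le C\Omega$. Hence
$$\sum_{a\in A^\circ}p_ak_ae^{j_a}\le C.\tag{8}$$

Set $\ell_a=\min\{\ell_a^0,\ j_a+\log(12/\varepsilon)\}$ on $A^\circ$, and $\ell_a=\ell^0_a$ elsewhere. This leaves $A^\circ$ unchanged. By (7), $\sum_ap_ae^{-j_a}\le3$, so $\sum_a\alpha_a\le\varepsilon/2$.

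For $k\in[0,1]$ and $j\ge0$, we have $k^{1/15}\le ke^{j/2}+e^{-j/30}$. Thus, on $A^\circ$,
$$p_a\kappa_a^{1/15}\le p_a\ell_ak_a^{1/15}\le C_\varepsilon p_a\big(k_ae^{j_a}+e^{-j_a/60}\big).$$
The sum of these terms is bounded by (7) and (8). At most $C$ arms have $\kappa_a=1$, so the load is at most $C_\varepsilon$.

**Locating the best value.** Run Algorithm 1. By (2), $\widetilde w_a\le w_a(x)/\prod_b(1-\alpha_b)\le2w_a(x)$. For a small absolute constant $\beta$, Proposition 1 therefore gives $\Theta\le\Omega$.

In one more epoch, reveal an arm $b\in S$ with the largest $\mu'_b$. Put $y_*=\max\{x,m_b\}$, or $y_*=x$ if $S$ is empty. Jensen's inequality gives
$$\mathbb Ey_*\ge\mathbb E\big[x\mathbf 1\{M_S\le x\}+\mu'_{a_S}\mathbf 1\{M_S>x\}\big]=\mathbb E\max\{x,M_S\}-\Theta.$$
Let $\Delta$ be the posterior mean of the nonnegative variable $\max\{x,M_S\}-y_*$. Then $\mathbb E\Delta\le\Omega$. Output
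$$\bar x=y_*+2\Delta/\varepsilon.$$

By Markov's inequality, $M_S>\bar x$ has posterior probability at most $\varepsilon/2$. The dropped arms contribute at most $\sum_a\alpha_a\le\varepsilon/2$. Finally, $y_*\le\max\{x,M\}$, so $\mathbb E(\bar x-M)^+\le(1+2/\varepsilon)\Omega\le C_\varepsilon R$. ∎

### B.3 Proof of Proposition 3

In this proof, $C$ may depend on $\varepsilon$ and $\delta$. Let $G(y)=\mathbb P(m_{\hat a}\le y)$ for the competitor. Then
$$G\ge F,\qquad \int(G-F)=\mathcal R,\qquad \int_{-\infty}^{\bar x}G\le D.$$
Also $\mu_a\le\bar x$ for every arm.

**A design above $\bar x$.** Put $\theta_a=\mathbb E(m_a-\bar x)^+$. By Lemma 5(e), for $Q$ large depending only on $\varepsilon$, values beyond $\bar x+Qd_a(\bar x)$ contribute at most $\varepsilon\theta_a$ to this mean. With $e_a$ as in Lemma 3 for $x=x_0=\bar x$,
$$\int_{\bar x}^\infty(G-F)\ge\sum_a\mathbb E\big[(m_a-\bar x)^+\mathbf 1\{M_{-a}\le\bar x,\ \hat a\ne a\}\big]\ge(1-\varepsilon)^2\sum_a\theta_ae_a.$$
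Lemma 3 gives a design $\ell^+$ of cost at most $C$ at $\bar x$ such that
$$\sum_a\theta_ae^{-\ell_a^+}\le(1+4\varepsilon)\int_{\bar x}^\infty(G-F).\tag{9}$$

**Shortlists below $\bar x$.** Set
$$I=\lceil e^{1/\delta}/\delta\rceil,\qquad H=I\delta D,\qquad y_i=\bar x-i\delta D\quad(0\le i\le I).$$
Then $G(y_I)\le D/H\le e^{-1/\delta}$ and $2/I\le D/H$. Let $d(y)=\min_ad_a(y)$, including known arms. Call $y_i$ *active* if $d(y_i)\ge\delta D$.

At an active point, all known arms lie below $y_i$. Any arm with $\mu_a>y_i$ has $v_a\ge\delta D$ by Lemma 5(a), so $y_i\ge\mu_a-Iv_a$. Lemma 4 therefore supplies a set $A_i$.

Let $A_*$ be the union of these sets and the support of $\ell^+$. Put $V(y)=-\sum_{a\in A_*}\log F_a(y)$. This function is convex and nonincreasing, with $V(\bar x)\le1/5$, and
$$e^{-V(y_i)}\le G(y_i)+1/I\quad\text{at every active point}.\tag{10}$$

**Choosing the floor.** If $e^{-V(\bar x)/2}d(\bar x)\le\delta D$, set $x=\bar x$. Otherwise, by continuity, choose $x<\bar x$ with
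$$e^{-V(x)/2}d(x)=\delta D.$$
In the second case, every grid point in $[x,\bar x]$ is active. In both cases $F(x)>0$.

If $x<y_I$, then (10) gives $V(y_I)\ge1/\delta-\log2$. Convexity then yields
$$V(y)\ge V(y_I)+\frac{y_I-y}{2\delta H}\qquad(y\le y_I).\tag{11}$$
Thus $\bar x-x\le H(1+V(x))$ in all cases. Since $(1+V)^2e^{-V/2}\le4$,
$$(\bar x-x)(1+V(x))\le4I\,d(x).\tag{12}$$
Combining (12) with Lemma 5(a), every unknown arm satisfies
$$k_a(x)\le(1+4I)^2k_a(y)\quad(y\le\bar x),\qquad F_a(x)\ge c_0:=\Phi(-4I).\tag{13}$$

**The combined design.** Set $\ell_a=\max\{\ell_a^+,\log(I/c_0)\}$ on $A_*$, and zero elsewhere. Choose a fallback arm $o$ with $d_o(x)=d(x)$. If $o$ is unknown, change $\ell_o$ to $\infty$. By (13), the cost at $x$ is at most $C$.

Lemma 5(b) gives $-(p_a^{15/14})'\le Cp_a/d_a$. On $[x,\bar x]$, we have $\sum_{A_*}p_a\le V(x)$ and $d_a\ge d(x)$. Integrating over this interval and using (12) gives $\sum_{A_*}p_a(x)^{15/14}\le C$. Since $p\kappa^{1/15}\le p^{15/14}+\kappa$, the load is also at most $C$.

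Run Algorithm 1 and select an arm with the largest posterior mean. Put $\widetilde F=\prod_a\widetilde F_a$. By (2) and (13), for $a\in A_*$ and $y\ge x$,
$$\widetilde F_a\le F_a(1+p_a/I)\le F_a^{1-1/I}.$$
Hence
$$\widetilde F\le e^{-(1-1/I)V}\le\min\{e^{-V}+1/I,\ e^{-V/2}\}.\tag{14}$$

**Decomposing the regret.** The largest posterior mean is at least $\mu'_{a_S}$ when $M_S>x$, and at least $m_o$ otherwise. The rejection events are independent, $o\in S$, and $\mathrm{Rej}_o$ is empty. So $\mathbb P(M_S\le y)\le\widetilde F(y)$ for $y\ge x$, and
$$\mathbb E[(x-m_o)\mathbf 1\{M_S\le x\}]\le d(x)\widetilde F(x)\le\delta D.$$
The regret is therefore at most
$$\int_x^\infty(\widetilde F-F)+\delta D+\Theta.\tag{15}$$

We bound the integral on three ranges.

- On $[\bar x,\infty)$, (2) gives $\widetilde F-F\le\sum_ae^{-\ell_a^+}p_a$. The integral is bounded by (9).
- On $[\max\{x,y_I\},\bar x)$, round $y$ up to a grid point. By (10) and (14), $\widetilde F(y)\le G(y+\delta D)+2/I$. Since $\int_{\mathbb R}(G(y+\delta D)-G(y))\,dy=\delta D$, the integral is at most $\int_{-\infty}^{\bar x}(G-F)+3\delta D$.
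- On $[x,y_I)$, if nonempty, (10), (11) and (14) give $\widetilde F(y)\le(2D/H)e^{-(y_I-y)/(4\delta H)}$. The integral is at most $8\delta D$.

Thus (15) is at most $(1+4\varepsilon)\mathcal R+12\delta D+\Theta$.

**Bounding the ties.** We may assume that $A^\circ$ is nonempty. Put $\psi(y)=\sum_{A^\circ}\rho_a^2f_a(y)$, and recall that $\sum_{A^\circ}\eta_a^2/d_a(x)^2\le C$.

Since $w_a(\bar x)\ge f_a(\bar x)/2$, Lemma 2 gives $\psi(\bar x)\le CD$. The function $\psi$ decreases above $\bar x$. By Lemma 5(c), $-\psi'\le C$ on $[x,\bar x]$. Therefore
$$\psi(y)\le C\big(D+(\bar x-y)^+\big)\qquad(y\ge x).$$

Let $Y$ have distribution function $\Psi=\prod_{a\in A}F_a^{1/2}$. Each product in $\widetilde w_a$ is at most $\Psi/c_0$, and $\Psi'\ge\frac12\Psi\sum_{b\in A}f_b$. It follows that
$$\sum_{A^\circ}\rho_a^2\widetilde w_a\le\frac2{c_0}\mathbb E\psi(\max\{x,Y\})\le C\Big(D+\int_x^{\bar x}\Psi\Big).$$
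Since $\Psi\le e^{-V/2}$, (11) bounds the last integral by $H+4\delta H\le CD$. None of these constants depends on $\beta$. Choosing $\beta$ small gives $\Theta\le\delta D$. ∎

## Appendix C. Proofs of the Lower Bounds

Both proofs use the following one-sided sequential test.

**Lemma 7.** *Fix $d>0$ and $\ell\ge1$. Sample an arm in blocks of length $k=s^2/d^2$, and discard it after block $i$ if $X(ik)\le-kd(i/4+2\ell)$. If $h\ge0$, it is discarded with probability at most $e^{-\ell}$. If $h\le-d/2$, the expected number of blocks is at most $145\ell$.*

*Proof.* The process $X(ik)/(kd)+i/4$ is a Brownian motion with drift $h/d+1/4$, observed at integer times. With drift at least $1/4$, it reaches $-2\ell$ with probability at most $e^{-\ell}$. With drift at most $-1/4$, it exceeds $-2\ell$ at a time $i\ge16\ell$ with probability at most $e^{-i/128}$. The expected number of blocks is then at most $16\ell+129$. ∎

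### C.1 Proof of Theorem 2

**The instance.** A *group* with mass $\theta$, scale $w$ and price $q$ consists of $N$ arms with
$$h_a\sim N(-z^2w,\ z^2w^2),\qquad \bar\Phi(z)=\theta/N,\qquad s_a^2=kd^2,$$
where $d=z^2w$ and $k=q/N$. A block has length $k$. Note that $z^2\sim2\log N$.

Call an arm a *winner* if $h_a>0$. For a winner, $h_a/w$ has density proportional to $e^{-t-t^2/(2z^2)}$. This law is stochastically dominated by the standard exponential law and converges to it.

Fix the constants
$$L=\log(400\lambda),\qquad B=300L,\qquad J=\lceil64e^4\lambda B\rceil,\qquad \varrho=e^{-LJ},\qquad w_j=\varrho^{2j-1}.$$
Choose $g>0$ so small that the numbers $\theta_j=ge^{L(j-1)}/w_j$, for $1\le j\le J$, sum to at most $1/10$. Let $\ell_0\ge1$ be a constant chosen below, and put $q_0=1/(J\ell_0)$. For each $j\le J$, include two groups:

- a *signal group* $\mathcal H_j$, with mass $L$, scale $\varrho w_j$ and price $q_0$;
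- a *target group* $\mathcal G_j$, with mass $\theta_j$, scale $w_j$ and price one.

Take $N=\lfloor(K-1)/(2J)\rfloor$, and give all remaining arms the known value zero. Limits below are as $N\to\infty$ with the constants fixed.

Let $E_j$ be the event that $\mathcal H_1,\dots,\mathcal H_{j-1}$ contain no winner. Its probability is at most $e^{-L(j-1)}$ and converges to that number. Let $j^*$ index the first signal group with a winner, with $j^*=J$ if there is none. The signals thus identify the one target group worth searching.

**A sequential policy.** Apply Lemma 7 with $\ell=\ell_0$ to every signal arm, stopping after $\lceil N^{1/8}\rceil$ blocks. Find the first signal group containing a survivor with positive sample mean, using index $J$ if there is none. Test the target group with that index in the same way, with $\ell=L$. Select the survivor with the largest sample mean if that mean is positive. Otherwise, or if the budget would be exceeded, select a known arm.

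An arm exceeds $-d/2$ with probability $N^{-1/4+o(1)}$. Testing a group therefore has mean cost at most $(145\ell+o(1))q$ and variance $O(N^{-3/4})$. With probability $1-o(1)$, the total cost is at most $150+150L\le B$.

The largest error among the final sample means has expectation $o(N^{-1/32})$. The expected number of group arms within $N^{-1/32}$ of zero is $o(1)$. Also $\mathbb E(\max_ah_a)^2\le2(JL+1)$. By Cauchy–Schwarz, estimation errors and budget overruns contribute $o(1)$ to the regret. Discarded signal winners contribute at most $\sqrt{2(JL+1)JLe^{-\ell_0}}$. Choose $\ell_0$ to make this at most $ge^{-L}$.

The remaining regret comes from winners in target groups. For each $j$ there are three contributions.

- If $j<j^*$, then $\mathcal H_1,\dots,\mathcal H_j$ have no winner. The contribution is at most $e^{-Lj}\theta_jw_j=ge^{-L}$.
- If $j=j^*$, each winner is discarded with probability at most $e^{-L}$. The contribution is again at most $ge^{-L}$.
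- If $j>j^*$, a signal winner of scale at least $w_j/\varrho$ is available. For independent standard exponentials, $\mathbb E(\xi-\xi'/\varrho)^+\le\varrho$. The contribution is at most $(\varrho+o(1))\theta_jw_j\le ge^{-L}+o(1)$.

For large $N$, we conclude that
$$\mathrm{OPT}(B)\le5Jge^{-L}.\tag{16}$$

**A likelihood bound.** Fix a group arm $a$ and an event $\mathcal A=\{h_a>t\}$ of probability $p\ge N^{-2}$. The squared correlation $\gamma^2$ between $h_a$ and $X_a(nk)$ is at most $n/z^2$.

Gaussian hypercontractivity [11] states that $\|\mathbb E[f(\xi)\mid\xi']\|_2\le\|f(\xi)\|_{1+\gamma^2}$ for jointly Gaussian variables with correlation $\gamma$. Since $z^2\ge\log N$ for large $N$,
$$\big\|\mathbb P(\mathcal A\mid\text{first }n\text{ blocks})/p\big\|_2\le p^{-\gamma^2}\le e^{2n}.\tag{17}$$
Let $\mathcal Q$ be an event determined by these blocks, the other arms and the policy's randomness. Cauchy–Schwarz gives
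$$\mathbb P(\mathcal Q\mid\mathcal A)\le e^{2n}\sqrt{\mathbb P(\mathcal Q)}.\tag{18}$$
This remains true after conditioning on an event about the values of other arms.

**Sampling concentrates slowly.** Fix a policy with budget $\lambda B$. Put
$$\epsilon_0=\frac1{2J^2L},\qquad W=\frac{\lambda B}{q_0\epsilon_0^2},\qquad n_0=1,\qquad n_i=We^{6n_{i-1}}.$$
Let $r$ be the largest integer with $n_r\le\log\log N$. Since $12Wn_i\le\exp(12Wn_{i-1})$, we have $r\ge\log^*K-O_\lambda(1)$. We show that $2r$ epochs are insufficient.

Consider any fixed window of $r$ epochs. Let $\mathcal Q_{a,i}$ be the event that arm $a$ has at most $n_{i-1}$ blocks before the window's $i$th epoch and more than $n_i$ after it. This event depends on arm $a$ only through its first $n_{i-1}$ blocks. Its probability, averaged over the arms of a group, is at most $\lambda B/(q_0n_i)$.

By (18) and Jensen's inequality, the average of $\mathbb P(\mathcal Q_{a,i}\mid h_a>t)$ is at most $\epsilon_0e^{-n_{i-1}}$. Summing over $i$ gives
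$$\frac1N\sum_a\mathbb P\big(a\text{ goes from at most }1\text{ block to more than }n_r\text{ in the window}\ \big|\ h_a>t\big)\le\epsilon_0.\tag{19}$$
For a target group, the same bound holds conditionally on $E_j$.

**The first $r$ epochs cannot read the signals.** We claim that the laws of these epochs under $\mathbb P$ and $\mathbb P(\cdot\mid E_j)$ are within $1/J$ in total variation.

Let $\mathcal D$ consist of the first $n_r$ blocks of each arm in $\mathcal H_1,\dots,\mathcal H_{j-1}$, together with all information about the other arms. By (17) and independence, the $\chi^2$ divergence of its conditional law from its unconditional law is at most
$$\big(1+4(L/N)^2e^{4n_r}\big)^{JN}-1=o(1).$$

Given $\mathcal D$, draw the value of each of these signal arms from its posterior conditioned to be nonpositive. Extend its path with that drift, and run the policy for $r$ epochs. Under $\mathbb P(\cdot\mid E_j)$, this simulation has the true law. Under $\mathbb P$, it can be coupled with the true run so that they agree unless a signal winner receives more than $n_r$ blocks. By (19), that event has probability at most $JL\epsilon_0=1/(2J)$. The claim follows.

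Let $Y_j$ be the budget spent on $\mathcal G_j$ during these epochs. Then $\mathbb E[Y_j\mid E_j]\le\mathbb EY_j+\lambda B/J$, so $\sum_j\mathbb E[Y_j\mid E_j]\le2\lambda B$. At least half the indices therefore satisfy
$$\mathbb E[Y_j\mid E_j]\le\frac{4\lambda B}J\le\frac1{16e^4}.\tag{20}$$

**The next $r$ epochs cannot finish the search.** Fix such a $j$. Condition on $E_j$ and $h_a>2w_j$, and average over $a\in\mathcal G_j$. Selecting $a$ requires one of three events.

- The arm receives more than one block in the first $r$ epochs. This event depends on $a$ only through its first block. By (18) and (20), its average probability is at most $1/4$.
- It goes from at most one block to more than $n_r$ in the next $r$ epochs. By (19), the average probability is at most $\epsilon_0$.
- It is selected with at most $n_r$ blocks. Only one arm is selected, so (18) bounds the average probability by $e^{2n_r}/\sqrt N=o(1)$.

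The average probability of selecting $a$ is thus at most $1/2$. Under the same conditioning, some other arm exceeds $w_j$ with probability at most $1/10+JLe^{-1/\varrho}\le1/5$. With average probability at least $3/10$, arm $a$ is therefore the unique best arm and the regret is at least $w_j$.

These events are disjoint over $(j,a)$. Summing them gives
$$\mathrm{BSR}\ge(1-o(1))\,\frac J2\cdot\frac3{10}\,e^{-2}g\ge\frac{Jg}{60}.$$
By (16), $\mathrm{BSR}/\mathrm{OPT}(B)\ge e^L/300>\lambda$. ∎

### C.2 Proof of Theorem 3

Put $N=K-1$, $\varepsilon=1/(20\lambda)$ and $\ell=\log(1/\varepsilon)$. Let $g=\mathbb Eh_a^+$ for a challenger. Uniformly in $z\ge\sqrt{2\log K}$, we have $N\bar\Phi(z)\to0$, and $g\ge\phi(z)/(2z^2)$ for large $K$. In particular,
$$(1-o(1))Ng\le\mathbb E\max_ah_a\le Ng.$$

**A sequential policy.** Set
$$t_*=\frac{\lceil z^4/\varepsilon\rceil}{z^2},\qquad B=\frac{146\ell K}{\varepsilon z^2}+t_*.$$
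Test the challengers in order using Lemma 7 with $d=z$, stopping each test at time $t_*$. Start a test only if at least $t_*$ budget remains. Select the first survivor with positive posterior mean, or the control if there is none.

For large $K$, one test has expected cost at most $145\ell/z^2+\bar\Phi(z/2)t_*\le146\ell/z^2$. By Markov's inequality, lack of budget prevents a given test with probability at most $\varepsilon$. An earlier selection prevents it with probability at most $N\bar\Phi(z)\le\varepsilon$. Both events are independent of the arm to be tested.

Let $\mu(t)$ be a challenger's posterior mean at time $t$. Gaussian integration by parts gives
$$\mathbb E[h^+-\mu(t_*)^+]\le\mathbb E\big[(h-\mu(t_*))\mathbf 1\{h>0\}\big]=\frac{\phi(z)}{1+t_*}\le2\varepsilon g.$$
The variable $h^+-\mu(t_*)^+$ has nonnegative conditional mean given the path up to $t_*$. A started test therefore earns
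$$\mathbb E[\mu(t_*)^+\mathbf 1\{\text{survives}\}]\ge\mathbb E[h^+\mathbf 1\{\text{survives}\}]-2\varepsilon g\ge(1-3\varepsilon)g.$$
Hence $\mathrm{OPT}(B)\le5\varepsilon Ng=Ng/(4\lambda)$.

**RHO tries few arms.** For an unsampled challenger, $\mu(t)\sim N(-z,t/(1+t))$. For $y\ge0$, let $\psi_y(t)=\mathbb E(\mu(t)-y)^+$. Then $\psi_y(0)=0$, and differentiation gives
$$\frac{\psi_y''(t)}{\psi_y'(t)}=\frac{(z+y)^2}{2t^2}-\frac1{2t}-\frac3{2(1+t)}>0\qquad(0<t\le z^2/4).$$

Suppose a static plan gives two unsampled challengers amounts $t_1,t_2\in(0,z^2/8]$. Let $Y\ge0$ be the largest final posterior mean among the other arms; it is independent of these two. The plan's value is at most
$$\mathbb E[Y+\psi_Y(t_1)+\psi_Y(t_2)]<\mathbb E[Y+\psi_Y(t_1+t_2)].$$
The right side is attained by giving both amounts to one challenger. An optimal plan thus gives an amount in $(0,z^2/8]$ to at most one unsampled challenger.

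It follows that RHO samples at most $T(8\Pi B/z^2+1)\le C_\lambda\Pi T(K/z^4+1)$ challengers. This is at most $N/2$ when $c_\lambda$ is small enough. RHO never selects an unsampled challenger, and the event that a challenger is ever sampled is independent of its value. Its expected reward is therefore at most $Ng/2$. Consequently,
$$\mathrm{BSR}\ge\big(\tfrac12-o(1)\big)Ng>\lambda\,\mathrm{OPT}(B).\qquad∎$$
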